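# Minimax Estimation of Symmetric Covariations of Bivariate S$\alpha$S Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the symmetric covariations of Ding and Peng can be estimated. The data are $n$ independent copies of a bivariate symmetric $\alpha$-stable vector, with known $\alpha\in(0,2)$ and an unknown spectral measure of mass at most one. For a fixed order $\beta>0$, the minimax root mean squared error is of order $n^{-\beta/\alpha}$ if $\beta<\alpha/2$, of order $\sqrt{\log n/(n\log\log n)}$ if $\beta=\alpha/2$, and of order $n^{-1/2}$ if $\beta>\alpha/2$. These rates come from one formula that is uniform in $\beta$ and $n$. The loss at $\beta=\alpha/2$ has a structural cause. If a nonzero measure of dependence is the spectral integral of a continuous kernel, vanishes under independence, and scales under separate changes of units, then it cannot be estimated faster than this critical rate. The proofs rest on a variational formula that gives the minimax risk of every continuous kernel up to constants depending only on $\alpha$.

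## 1 Background and Motivation

Non-Gaussian stable distributions are standard models for heavy-tailed data. They have no covariance, so the dependence between their components is usually summarized by an integral of the spectral measure. In practice this integral has to be estimated, and the attainable accuracy is one criterion for choosing among the proposed summaries.

We identify antipodal points of the unit circle, and write $\mathbb T=\mathbb R/\pi\mathbb Z$, $s_\theta=(\cos\theta,\sin\theta)$ and $s_\theta^\perp=(-\sin\theta,\cos\theta)$.

**Definition 1.1.** Let $\alpha\in(0,2)$. A random vector $X=(X_1,X_2)$ is symmetric $\alpha$-stable (S$\alpha$S) with spectral measure $\Gamma$, a finite nonnegative measure on $\mathbb T$, if
$$\mathbb E e^{i\xi\cdot X}=e^{-\psi_\Gamma(\xi)},\qquad \psi_\Gamma(\xi)=\int|\xi\cdot s_\theta|^\alpha\,\Gamma(d\theta).$$
Its law is denoted by $P_\Gamma$, and its density, if there is one, by $p_\Gamma$.

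A *kernel* is a continuous real function $K$ on $\mathbb T$. We extend it to $\mathbb R^2$ by $K(rs_\theta)=|r|^\alpha K(\theta)$, and put $[X_1,X_2]_K=\Gamma K=\int K\,d\Gamma$. For $\alpha>1$, the kernel $x_1|x_2|^{\alpha-1}\operatorname{sign}x_2$ gives the conventional covariation [16]. Ding and Peng [5] introduced the following family.

**Definition 1.2.** For $\beta>0$ and $m\in\{0,1\}$, the symmetric covariation $[X_1,X_2]_{\alpha,\beta,m}$ has the kernel
$$K_{\alpha,\beta,m}(x)=(|x_1|\wedge|x_2|)^{\beta}\,(|x_1|\vee|x_2|)^{\alpha-\beta}\operatorname{sign}^m(x_1x_2).$$

They expanded $\psi_\Gamma$ in a series of symmetric covariations of integer order. They also showed that the order $\beta=\alpha/2$ scales separately in its two arguments. For $m=1$ this order is the $\alpha$-spectral covariance of Damarackas and Paulauskas [3]. The construction of estimators was left in [5] for future research.

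We ask how good any such estimator can be. Let $\mathcal M$ be the set of spectral measures of mass at most one. For known $\alpha$, what is the order of
$$R_n(K)=\inf_{\widehat T}\ \sup_{\Gamma\in\mathcal M}\big(\mathbb E_\Gamma(\widehat T-\Gamma K)^2\big)^{1/2},\tag{1.1}$$
where $\widehat T$ ranges over all estimators based on $n$ independent observations from $P_\Gamma$?

Several estimation methods are available. Nolan, Panorska and McCulloch [13] and Pivato and Seco [14] estimated the spectral measure, and Kodia and Garel [10] estimated coefficients of dependence. Davydov and Paulauskas [4] used the directions of large observations. Liu [11] refined their method to a rate close to $n^{-1/3}$ for the normalized mass of a fixed set, under a second-order tail condition. The closest minimax results that we know are those of Zhang et al. [18], for Wasserstein loss in regularly varying linear factor models, and of Neumann and Reiß [12], for Lévy measures under moment conditions. None of these determines (1.1) for symmetric covariations or for the covariation.

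Our main result, Theorem 4.3, evaluates $R_n(K_{\alpha,\beta,m})$ uniformly in $\beta>0$ and $n\ge1$. For fixed $\beta$ and $n\to\infty$ it reads
$$R_n(K_{\alpha,\beta,m})\asymp\begin{cases}n^{-\beta/\alpha},&0<\beta<\alpha/2,\\[1mm] \sqrt{\dfrac{\log n}{n\log\log n}},&\beta=\alpha/2,\\[3mm] n^{-1/2},&\beta>\alpha/2.\end{cases}\tag{1.2}$$
Thus the order with the scaling property cannot be estimated at the parametric rate. Theorem 5.2 shows that it is nevertheless optimal among nonzero kernels that scale and vanish under independence.

To prove this, we show that two-point lower bounds are sharp for every kernel. For convex statistical models this principle is due to Donoho and Liu [6], and our use of convex duality follows Juditsky and Nemirovski [8] and Polyanskiy and Wu [15]. The family $\{P_\Gamma\}$ is not convex. We replace convexity by a weight that is affine in $\Gamma$ and comparable to a stable density; see Watanabe [17] for earlier estimates of anisotropic stable densities. Our estimator uses the logarithmic series, as in the decompounding method of Buchmann and Grübel [2].

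Sect. 2 introduces a distance between spectral measures, and Sect. 3 uses it to characterize (1.1). Sect. 4 treats symmetric covariations, Sect. 5 treats the scaling property, and Sect. 6 concludes. The technical lemmas are proved in the Appendix. From now on, constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ unless stated otherwise.

## 2 A Distance Between Spectral Measures

Let $\lambda$ be the uniform probability on $\mathbb T$, and write $\langle x\rangle=1+|x|$. Define
$$w_\theta(x)=\langle x\rangle^{-1-\alpha}\langle x\cdot s_\theta^\perp\rangle^{-1-\alpha},\qquad W_\Gamma=\int w_\theta\,(\lambda+\Gamma)(d\theta).$$
It follows directly that
$$W_0(x)\asymp\langle x\rangle^{-2-\alpha},\qquad W_\Gamma(x-y)\le\langle y\rangle^6W_\Gamma(x),\qquad W_\Gamma(rx)\le W_\Gamma(x)\quad(r\ge1).\tag{2.1}$$
A radial function has the same integral against $w_\theta$ as against $W_0$. Hence, for $F\ge0$,
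$$\int F(|x|)w_\theta(x)\,dx\lesssim\int_0^\infty F(r)r^{-1-\alpha}dr.\tag{2.2}$$
Integrating first in the direction $s_\theta$ gives, for $r,r'>0$,
$$\int_{|x|\ge r}w_\theta\lesssim r^{-\alpha},\qquad \int_{|x|\ge r,\ |x\cdot s_\theta^\perp|\ge r'}w_\theta\lesssim(rr')^{-\alpha}.\tag{2.3}$$

Choose $c_\alpha$ so that $|u|^\alpha=c_\alpha\int_{\mathbb R}(1-\cos ru)|r|^{-1-\alpha}dr$. Let $\nu_\Gamma$ be the image of $c_\alpha\mathbf 1_{\{|r|>1\}}|r|^{-1-\alpha}dr\,\Gamma(d\theta)$ under $(r,\theta)\mapsto rs_\theta$. Separating small and large jumps, we have
$$P_\Gamma=e^{-\nu_\Gamma(\mathbb R^2)}\sum_{k\ge0}\frac{Q_\Gamma*\nu_\Gamma^{*k}}{k!},\tag{2.4}$$
where $Q_\Gamma$ is symmetric and infinitely divisible, with jumps bounded by one. Each cumulant of $Q_\Gamma$ is $O(\Gamma(\mathbb T))$. Therefore
$$\int|y|^2\langle y\rangle^6\,Q_\Gamma(dy)\lesssim\Gamma(\mathbb T)\qquad\text{if }\Gamma(\mathbb T)\le2.\tag{2.5}$$

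The first lemma is proved in Sect. A.1.

**Lemma 2.1.** *Let $\Gamma(\mathbb T)\le2$, $0\le\Gamma'\le\Gamma$ and $W=W_\Gamma$. Each of $W*W$, $W*\nu_{\Gamma'}$, $W*Q_{\Gamma'}$ and $W*P_{\Gamma'}$ is $\lesssim W$. Moreover, $p_{\lambda+\Gamma}\asymp W$.*

Fix a real radial Schwartz function $\phi$ whose Fourier transform equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. For bounded $h\in C^2(\mathbb R^2)$ put
$$\mathcal Lh(\theta)=c_\alpha\int_0^\infty\big[h(rs_\theta)+h(-rs_\theta)-2h(0)\big]r^{-1-\alpha}dr.$$
Let $g_\theta(x)=\mathcal L[\phi(x+\cdot)](\theta)$. For a finite signed measure $\mu$, let $G_\mu=\int g_\theta\,\mu(d\theta)$, so that $\widehat{G_\mu}=-\psi_\mu\widehat\phi$. For bounded measurable $f$ define
$$Tf(\theta)=\int fg_\theta=\mathcal L(f*\phi)(\theta),\qquad \|f\|_*^2=\sup_\theta\int f^2w_\theta .$$

**Definition 2.2.** For $\Gamma,\Gamma'\in\mathcal M$, let
$$D(\Gamma,\Gamma')^2=\int_{\mathbb R^2}\frac{G_{\Gamma-\Gamma'}^2}{W_{\Gamma+\Gamma'}}\,dx .$$

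The next two lemmas are proved in Sects. A.2 and A.3. The first is used to bound $D$, and the second compares $D$ with the Hellinger distance.

**Lemma 2.3.** *We have $|g_\theta|\lesssim w_\theta$. If $|x||\theta-\vartheta|\le1$, then $|g_\theta(x)-g_\vartheta(x)|\lesssim|x||\theta-\vartheta|\,w_\vartheta(x)$.*

**Lemma 2.4.** *For $\Gamma,\Gamma'\in\mathcal M$, we have $\big\|\sqrt{p_{\lambda+\Gamma}}-\sqrt{p_{\lambda+\Gamma'}}\big\|_2\lesssim D(\Gamma,\Gamma')$.*

## 3 Minimax Risk of a General Kernel

We first construct an estimator for kernels of the form $Tf$.

**Proposition 3.1.** *For bounded measurable $f$, we have $R_n(Tf)\lesssim n^{-1/2}\|f\|_*$.*

*Proof.* Let $\Gamma\in\mathcal M$ and $W=W_\Gamma$. Call a random integrable function $U$ *$A$-controlled* if
$$\mathbb E\Big(\int hU\Big)^2\le A\int h^2W\quad\text{for all bounded measurable }h.$$
Suppose that $U$ and $V$ are independent, and are $A$-controlled and $B$-controlled respectively. Conditioning on $V$ gives
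$$\mathbb E\Big(\int h\,(U*V)\Big)^2\le AB\iint h(x+y)^2W(x)W(y)\,dx\,dy.$$
By Lemma 2.1, $U*V$ is therefore $CAB$-controlled.

Let $X^{(1)},X^{(2)},\dots$ be independent with law $P_\Gamma$, and let $0<t\le1$. Then $Y_i=t^{1/\alpha}X^{(i)}$ has law $P_{t\Gamma}$. Define $\widehat\chi(\xi)=\widehat\phi(\xi/2)$ and $U_i=\chi-\chi(\cdot-Y_i)$. Since $|\chi|+|\nabla\chi|\lesssim W$, (2.1) gives
$$\|U_i\|_1|U_i(x)|\lesssim\min\big\{|Y_i|^2\langle Y_i\rangle^6W(x),\ W(x)+W(x-Y_i)\big\}.$$
Expand $P_{t\Gamma}$ by (2.4). For the term $k=0$, use the first bound and (2.5). For $k\ge1$, use the second bound, Lemma 2.1 and $\nu_{t\Gamma}=t\nu_\Gamma$. This yields
$$\mathbb E\big[\|U_i\|_1|U_i(x)|\big]\lesssim\Big(t+\sum_{k\ge1}\frac{(Ct)^k}{k!}\Big)W(x)\lesssim tW(x).$$
By the Cauchy–Schwarz inequality, $U_i$ is $Ct$-controlled and $\phi$ is $C$-controlled. We can thus fix $t$, depending only on $\alpha$, so that $V_k=\phi*U_1*\dots*U_k$ is $C4^{-k}$-controlled for every $k$.

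Since $\phi*\chi=\phi$, the statistic $Z_k=\int fV_k$ satisfies
$$Z_k=\sum_{I\subset\{1,\dots,k\}}(-1)^{|I|}(f*\phi)\Big(\sum_{i\in I}Y_i\Big),\qquad \mathbb EZ_k^2\lesssim4^{-k}\|f\|_*^2 .$$
The Fourier transform of $\mathbb EV_k$ is $\widehat\phi\,(1-e^{-t\psi_\Gamma})^k$. The logarithmic series gives $\sum_{k\ge1}\mathbb EV_k/k=-tG_\Gamma$ uniformly. The convergence also holds in $L^1$, because $\|\mathbb EV_k\|_1\lesssim2^{-k}$ (take $h=\operatorname{sign}\mathbb EV_k$). Hence
$$\Gamma(Tf)=-\frac1t\sum_{k\ge1}\frac{\mathbb EZ_k}{k}.$$

Let $\bar Z_k$ be the average of this statistic over $\lfloor n/k\rfloor$ disjoint blocks of $k$ observations. Set $\widehat T=-t^{-1}\sum_{k\le n}\bar Z_k/k$. By Minkowski's inequality, its root mean squared error is at most
$$C\|f\|_*\Big(\sum_{k\le n}2^{-k}\lfloor n/k\rfloor^{-1/2}+2^{-n}\Big)\lesssim n^{-1/2}\|f\|_*.\qquad\square$$

For a kernel $K$ and $\varepsilon>0$ define
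$$\Omega_K(\varepsilon)=\sup\{\Gamma K-\Gamma'K:\ \Gamma,\Gamma'\in\mathcal M,\ D(\Gamma,\Gamma')\le\varepsilon\},$$
$$E_K(\varepsilon)=\inf\{\|K-Tf\|_\infty+\varepsilon\|f\|_*:\ f\text{ bounded and measurable}\}.$$
Moving $\Gamma$ and $\Gamma'$ toward their midpoint rescales their difference and preserves their sum. Thus
$$\Omega_K(\varepsilon)\ge\min\{1,\varepsilon/D(\Gamma,\Gamma')\}\,|\Gamma K-\Gamma'K|.\tag{3.1}$$

**Theorem 3.2.** *Let $\alpha\in(0,2)$. For every kernel $K$ and every $n\ge1$,*
$$R_n(K)\asymp\Omega_K(n^{-1/2})\asymp E_K(n^{-1/2}).$$
*The same holds if the supremum in (1.1) is restricted to $\Gamma\ge\lambda/2$.*

*Proof.* Put $\varepsilon=n^{-1/2}$. Proposition 3.1 gives $R_n(K)\lesssim E_K(\varepsilon)$.

Next suppose that $D(\Gamma,\Gamma')\le c\varepsilon$, with $c$ small. The spectral measures $(\lambda+\Gamma)/2$ and $(\lambda+\Gamma')/2$ belong to the restricted class. Their laws are obtained from $P_{\lambda+\Gamma}$ and $P_{\lambda+\Gamma'}$ by a common dilation. The squared Hellinger distance is subadditive over products, so Lemma 2.4 shows that the two sample laws are within $1/2$ in total variation. Under one of them, any estimator has mean absolute error at least $|\Gamma K-\Gamma'K|/8$. By (3.1), the restricted risk is at least $\Omega_K(c\varepsilon)/8\ge c\,\Omega_K(\varepsilon)/8$.

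It remains to prove $E_K\le2\Omega_K$. For $f\in C_c(\mathbb R^2)$ let
$$F(f;\Gamma,\Gamma')=\Gamma K-\Gamma'K-\int fG_{\Gamma-\Gamma'}+\varepsilon\Big(\int f^2W_{\Gamma+\Gamma'}\Big)^{1/2}.$$
This function is convex in $f$. It is concave and weakly continuous in $(\Gamma,\Gamma')$, which ranges over the compact convex set $\mathcal M^2$. Under these conditions Fan's minimax theorem [7] gives $\inf_f\max_{\Gamma,\Gamma'}F=\max_{\Gamma,\Gamma'}\inf_fF$.

By $L^2$ duality, $\inf_fF$ equals $\Gamma K-\Gamma'K$ if $D(\Gamma,\Gamma')\le\varepsilon$, and equals $-\infty$ otherwise. The common value is therefore $\Omega_K(\varepsilon)$. On the other hand, the pairs $(\delta_\theta,0)$ and $(0,\delta_\theta)$ show that
$$\max_{\Gamma,\Gamma'}F\ge\max\{\|K-Tf\|_\infty,\ \varepsilon\|f\|_*\}.$$
Taking the infimum over $f$ finishes the proof. $\square$

To apply the theorem we use the following lemma, proved in Sect. A.4.

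**Lemma 3.3.** *Every trigonometric polynomial $S$ on $\mathbb T$ of degree at most $N$, $N\ge1$, equals $Tf$ for a bounded $f$ with $\|f\|_*\lesssim N^{\alpha/2}\|S\|_\infty$.*

**Corollary 3.4 (Moduli of continuity).** *Let $\omega_K$ be the modulus of continuity of $K$, and let $j_n=\lceil\alpha^{-1}\log_2n\rceil$. For every $h>0$,*
$$R_n(K)\gtrsim n^{-1/2}\|K\|_\infty+\min\{1,(nh^\alpha)^{-1/2}\}\,\omega_K(h).\tag{3.2}$$
*Moreover,*
$$R_n(K)\lesssim n^{-1/2}\Big(\|K\|_\infty+\sum_{j=0}^{j_n}2^{j\alpha/2}\omega_K(2^{-j})\Big).\tag{3.3}$$

*Proof.* Lemma 2.3 and (2.2) give $D(\delta_\theta,0)\lesssim1$ and
$$D(\delta_\theta,\delta_\vartheta)^2\lesssim\int_0^\infty\min\{1,r|\theta-\vartheta|\}^2r^{-1-\alpha}dr\lesssim|\theta-\vartheta|^\alpha.$$
Now (3.2) follows from (3.1) and Theorem 3.2.

By Jackson's theorem [19], there are trigonometric polynomials $S_j$ of degree at most $2^j$ with $\|K-S_j\|_\infty\lesssim\omega_K(2^{-j})$. Apply Lemma 3.3 to $S_0$ and to $S_j-S_{j-1}$ for $1\le j\le j_n$. The remaining error $\|K-S_{j_n}\|_\infty$ is covered by the last term of the sum, since $2^{j_n\alpha/2}\ge n^{1/2}$. This bounds $E_K(n^{-1/2})$ and proves (3.3). $\square$

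## 4 Minimax Risk of Symmetric Covariations

At $\beta=\alpha/2$, Corollary 3.4 only places the risk between $n^{-1/2}$ and $n^{-1/2}\log n$. In this section we improve both bounds until they meet. Throughout, put
$$\gamma=\beta-\frac\alpha2,\qquad J=3+\min\Big\{\log n,\frac1{|\gamma|}\Big\},\qquad M=\max\{1,n^{-\gamma/\alpha}\},\tag{4.1}$$
with $1/0=\infty$. Note that $n^{-1/2}M=n^{-\min\{\beta/\alpha,1/2\}}$.

### 4.1 A Lower Bound on Many Scales

We take mass from an atom on a coordinate axis and spread it over many angular scales.

**Proposition 4.1.** *Let $n^{-1/\alpha}\le\theta_0<\theta_1\le\pi/4$ and $\tau=\log(\theta_1/\theta_0)\ge2$. For every kernel $K$,*
$$R_n(K)\gtrsim\frac1{\sqrt{n\tau\log\tau}}\left|\int_{\theta_0}^{\theta_1}\frac{K(s_\theta)-K(s_0)}{\theta^{1+\alpha/2}}\,d\theta\right|.$$

*Proof.* Let $\kappa(d\theta)=\mathbf 1_{[\theta_0,\theta_1]}\,d\theta/\theta$, which has mass $\tau$. With $\eta=c(n\tau\log\tau)^{-1/2}$, define
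$$\Gamma'=\frac12\delta_0+\frac{\kappa}{2\tau},\qquad \mu=\eta\int\theta^{-\alpha/2}(\delta_\theta-\delta_0)\,\kappa(d\theta),\qquad\Gamma=\Gamma'+\mu .$$
The mass removed from the atom is at most $2\eta\theta_0^{-\alpha/2}/\alpha$, which is below $1/2$ for small $c$. So $\Gamma,\Gamma'\in\mathcal M$. By Theorem 3.2 and (3.1), it suffices to prove
$$D(\Gamma,\Gamma')^2\lesssim\eta^2\tau\log\tau.\tag{4.2}$$

Write $r=|x|$ and $W=W_{\Gamma+\Gamma'}$. Lemma 2.3 gives $|G_\mu|\lesssim\eta(H_1+H_2)$, where
$$H_1(x)=w_0(x)\int\theta^{-\alpha/2}\min\{1,r\theta\}\,\kappa(d\theta),\qquad H_2(x)=\int_{r\theta>1}\theta^{-\alpha/2}w_\theta(x)\,\kappa(d\theta).$$

The function $k(y)=y^{-\alpha/2}\min\{1,y\}$ is integrable against $dy/y$. Hence $\int k(r\theta)\kappa(d\theta)\lesssim1$, and
$$H_1^2\lesssim w_0^2\,r^\alpha\int k(r\theta)\,\kappa(d\theta).$$
Since $W\ge w_0/2$, (2.2) gives
$$\int\frac{H_1^2}{W}\lesssim\iint k(r\theta)\,\frac{dr}r\,\kappa(d\theta)\lesssim\tau.\tag{4.3}$$

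For $H_2$ we use both parts of $\Gamma'$. Write $x=\pm rs_\vartheta$ with $|\vartheta|\le\pi/2$. For $0\le\theta\le\pi/4$ we have $|x\cdot s_\theta^\perp|\asymp r|\theta-\vartheta|$. The substitution $y=r\theta$ gives
$$\int_{r\theta>1}(r\theta)^{-\alpha}w_\theta(x)\,\kappa(d\theta)\lesssim\langle x\rangle^{-1-\alpha}\int_1^\infty y^{-1-\alpha}\langle y-r\vartheta\rangle^{-1-\alpha}dy\lesssim w_0(x).$$
Consequently,
$$W(x)\gtrsim\int_{r\theta>1}\big((r\theta)^{-\alpha}+\tau^{-1}\big)w_\theta(x)\,\kappa(d\theta).$$
The Cauchy–Schwarz inequality now yields
$$\frac{H_2(x)^2}{W(x)}\lesssim\int_{r\theta>1}\frac{\theta^{-\alpha}\,w_\theta(x)}{(r\theta)^{-\alpha}+\tau^{-1}}\,\kappa(d\theta).$$
Integrating in $x$ by (2.2), we obtain
$$\int\frac{H_2^2}W\lesssim\tau\int_1^\infty\frac{y^{-\alpha}}{y^{-\alpha}+\tau^{-1}}\,\frac{dy}y=\frac\tau\alpha\log(1+\tau).$$
Together with (4.3), this proves (4.2). $\square$

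### 4.2 A Matching Approximation

The last integral is spread evenly over about $\log\tau$ dyadic ranges of radii. This suggests averaging an estimator over the same number of scales.

**Proposition 4.2.** *If $|\gamma|\le\alpha/4$, then $R_n(K_{\alpha,\beta,m})\lesssim n^{-1/2}M\sqrt{J/\log J}$.*

*Proof.* Put $K^\circ=K_{\alpha,\alpha/2,m}$ and $\ell=\log|\cot\theta|$. Off the axes,
$$K_{\alpha,\beta,m}(\theta)=K^\circ(\theta)e^{-\gamma|\ell|},\qquad|K^\circ(\theta)|=(2\cosh\ell)^{-\alpha/2}\le e^{-\alpha|\ell|/2}.$$

*Step 1: construction.* Fix a nonzero real even Schwartz function $b$ on $\mathbb R$ with Fourier support in $[-1/4,1/4]$. Put $a(y)=y^{6+m}b(y)^2$ and $A(u)=e^{-\alpha u/2}a(e^u)$. Then $0\le A(u)\lesssim e^{-5|u|}$. For $u,v\ge0$ let
$$f_{u,v}(x)=e^{\alpha(u+v)/2}a(e^{-u}x_1)a(e^{-v}x_2)=K^\circ(x)\,A(\log|x_1|-u)\,A(\log|x_2|-v).$$
Its Fourier support lies in the unit disc, so $f_{u,v}*\phi=f_{u,v}$. It follows that
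$$Tf_{u,v}(\theta)=\mathcal Lf_{u,v}(\theta)=K^\circ(\theta)\,\Phi(\ell-u+v),\qquad \Phi(z)=2c_\alpha\int A(y+z)A(y)\,dy.$$
The function $\Phi$ is even, nonnegative and $O(e^{-4|z|})$. In particular, $d_\gamma=\int e^{\gamma z}\Phi(z)\,dz\asymp1$.

Set $\Lambda=\alpha^{-1}\log n$ and $L=\alpha^{-1}\log J$, and define
$$h(u,v)=\frac{e^{-\gamma|u-v|}}{d_\gamma L}\,\mathbf 1_{\{0\le u\wedge v\le L,\ |u-v|\le\Lambda\}},\qquad f=\iint h(u,v)f_{u,v}\,du\,dv.$$
The map $(u,v)\mapsto(u\wedge v,u-v)$ preserves Lebesgue measure. Hence
$$Tf(\theta)=\frac{K^\circ(\theta)}{d_\gamma}\int_{|z|\le\Lambda}e^{-\gamma|z|}\Phi(\ell-z)\,dz.\tag{4.4}$$

*Step 2: approximation error.* Extending the integral in (4.4) to $\mathbb R$ changes the right-hand side by at most
$$C\int_{|z|>\Lambda}e^{-\beta|z|}e^{\alpha|\ell-z|/2}\Phi(\ell-z)\,dz\lesssim n^{-\beta/\alpha}.$$
The extended expression equals $K_{\alpha,\beta,m}+\widetilde K$, where $\widetilde K=K^\circ B(|\ell|)$ and
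$$B(y)=-\frac2{d_\gamma}\int_y^\infty\sinh\big(\gamma(z-y)\big)\Phi(z)\,dz.$$
To verify this for $\ell\ge0$, subtract the identity $\int e^{-\gamma z}\Phi(\ell-z)\,dz=d_\gamma e^{-\gamma\ell}$. The case $\ell<0$ follows by evenness.

We have $|B(y)|+|B'(y)|\lesssim e^{-4y}$ and $|d\ell/d\theta|=2\cosh\ell$. Thus $\widetilde K$, extended by zero on the axes, is bounded and Lipschitz uniformly in $\gamma$. By (3.3), $R_n(\widetilde K)\lesssim n^{-1/2}$. Since $R_n$ is subadditive, Proposition 3.1 gives
$$R_n(K_{\alpha,\beta,m})\lesssim n^{-\beta/\alpha}+n^{-1/2}(1+\|f\|_*).\tag{4.5}$$

*Step 3: the norm of $f$.* Fix $\theta$, allowing $\ell=\pm\infty$ on the axes. For $i,j\in\mathbb Z$, consider the cell
$$C_{ij}=\{x:\ e^i\le|x_1|<e^{i+1},\ e^j\le|x_2|<e^{j+1}\}.$$
On this cell $|x|\ge e^{i\vee j}$. If $|i-j-\ell|>2$, then $|x_1\sin\theta|$ and $|x_2\cos\theta|$ differ by a factor of at least $e$. In that case
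$$|x\cdot s_\theta^\perp|\gtrsim|x_1\sin\theta|+|x_2\cos\theta|\ge e^{i\wedge j}.$$
The two bounds in (2.3) therefore give
$$\int_{C_{ij}}|x_1x_2|^\alpha w_\theta\lesssim1+e^{\alpha(i\wedge j)}\mathbf 1_{\{|i-j-\ell|\le2\}}.$$
Sum this against $e^{-5|i-u|-5|j-v|}$. Since $\alpha+1<5$, we get
$$I(u,v):=\int|x_1x_2|^\alpha A(\log|x_1|-u)A(\log|x_2|-v)\,w_\theta(x)\,dx\lesssim1+e^{\alpha(u\wedge v)-|u-v-\ell|}.$$
Because $A$ is integrable, the Cauchy–Schwarz inequality in the definition of $f$ gives $\int f^2w_\theta\lesssim\iint h^2I$. Hence
$$\int f^2w_\theta\lesssim\frac1L\int_0^\Lambda e^{-2\gamma z}dz+\frac{M^2e^{\alpha L}}{L^2}\lesssim\frac{M^2J}{\log J}.$$
This bound is uniform in $\theta$. Substituting it in (4.5) completes the proof. $\square$

### 4.3 The Minimax Rate

**Theorem 4.3.** *Let $\alpha\in(0,2)$, and let $J$ be as in (4.1). For all $\beta>0$, $m\in\{0,1\}$ and $n\ge1$,*
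$$R_n(K_{\alpha,\beta,m})\asymp\min\left\{1,\ \frac{(1+\beta)^{\alpha/2}}{n^{\min\{\beta/\alpha,\,1/2\}}}\sqrt{\frac J{\log J}}\right\},$$
*with constants depending only on $\alpha$.*

*Proof.* Write $K=K_{\alpha,\beta,m}$. On $[0,\pi/4]$ we have $K(\theta)=\cos^\alpha\theta\,\tan^\beta\theta$. The other values follow by reflections, with sign changes only at zeros. Hence $1/2\le\|K\|_\infty\le1$, so that $R_n(K)\le1$, and
$$\omega_K(h)\lesssim\min\{1,((1+\beta)h)^q\}\qquad\text{for }0<q\le\beta\wedge1.\tag{4.6}$$

*Upper bound.* Proposition 4.2 covers $\alpha/4\le\beta\le3\alpha/4$. Outside this range $J\asymp1$, and we combine (3.3) with (4.6).

- If $\beta<\alpha/4$, take $q=\beta$. The sum in (3.3) is $O(n^{1/2-\beta/\alpha})$.
- If $\beta>3\alpha/4$, take $q=1\wedge(3\alpha/4)$, which exceeds $\alpha/2$. Splitting the sum at $2^j=1+\beta$ shows that it is $O((1+\beta)^{\alpha/2})$.

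*Lower bound.* First let $\beta\ge2$. Since $\tan(\pi/4-h)\le e^{-2h}$ for $0\le h\le1/2$,
$$\omega_K(1/\beta)\ge K(\pi/4)-K(\pi/4-1/\beta)\ge\tfrac12-e^{-2}.$$
Then (3.2) gives $R_n(K)\gtrsim\min\{1,\beta^{\alpha/2}n^{-1/2}\}$, as required.

Now let $\beta<2$. Then $K(\theta)\asymp\theta^\beta$ on $[0,\pi/4]$. Taking $h=n^{-1/\alpha}$ in (3.2) gives $R_n(K)\gtrsim n^{-1/2}M$. This suffices if $J<11$.

If $J\ge11$, put $\tau=(J-3)/4$. Then $\log n\ge8$ and
$$2\le\tau\le\tfrac14\log n\le\log\big(\tfrac\pi4n^{1/\alpha}\big).$$
So $[n^{-1/\alpha},\pi/4]$ contains an interval $[\theta_0,\theta_1]$ with $\log(\theta_1/\theta_0)=\tau$. Place it at the right end if $\gamma\ge0$, and at the left end otherwise. Since $|\gamma|\tau\le1/4$, we have $\theta^\gamma\asymp M$ on it. Proposition 4.1 yields
$$R_n(K)\gtrsim\frac{\tau M}{\sqrt{n\tau\log\tau}}\asymp n^{-1/2}M\sqrt{\frac J{\log J}}.\qquad\square$$

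Fixing $\beta$ gives (1.2). The uniformity in $\beta$ also tells us how many of the symmetric covariations in the series of [5] can be recovered from a sample.

**Corollary 4.4 (Integer orders).** *For integers $k\ge1$, we have $R_n(K_{\alpha,k,m})\asymp\min\{1,\sqrt{k^\alpha/n}\}$. In particular, the symmetric covariation of order $k_n\ge1$ can be estimated consistently, uniformly over $\mathcal M$, if and only if $k_n=o(n^{1/\alpha})$.*

*Proof.* Here $\gamma\ge1-\alpha/2>0$, so $J\asymp1$. $\square$

**Remark 4.5 (On the Gaussian case).** The restriction $\alpha<2$ is necessary. For $\alpha=2$, the measures
$$\tfrac12(\delta_0+\delta_{\pi/2})\qquad\text{and}\qquad\tfrac13(\delta_{-\pi/12}+\delta_{\pi/4}+\delta_{7\pi/12})$$
both give $\psi(\xi)=|\xi|^2/2$. For $\beta>0$, their integrals of $K_{2,\beta,m}$ are $0$ and $\frac16\big(1+(-1)^m\tan^{\beta-1}(\pi/12)\big)$. These differ unless $(\beta,m)=(1,1)$. Apart from this case, which is half the covariance, a symmetric covariation of positive order is not determined by the Gaussian law.

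## 5 Scaling and the Parametric Rate

A coefficient of dependence should not be affected by the units in which each variable is recorded. This leads to the following requirement on its numerator.

**Definition 5.1.** A kernel $K$ is *scale-equivariant* if there is a function $c(a,b)$ such that
$$[aX_1,bX_2]_K=c(a,b)\,[X_1,X_2]_K$$
for all $a,b>0$ and all S$\alpha$S vectors $X$.

One might hope to keep this property and recover the rate $n^{-1/2}$ by leaving the family of symmetric covariations. The next theorem rules this out for measures that vanish under independence.

**Theorem 5.2.** *Let $\alpha\in(0,2)$. Let $K$ be a nonzero scale-equivariant kernel such that $[X_1,X_2]_K=0$ whenever $X_1$ and $X_2$ are independent. Then $c(a,b)=a^pb^{\alpha-p}$ for some $p\in(0,\alpha)$. As $n\to\infty$,*
$$R_n(K)\asymp\begin{cases}n^{-\min\{p,\alpha-p\}/\alpha},&p\ne\alpha/2,\\[1mm] \sqrt{\dfrac{\log n}{n\log\log n}},&p=\alpha/2,\end{cases}$$
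*with constants depending on $\alpha$ and $K$. In particular, $\sqrt n\,R_n(K)\to\infty$.*

*Proof.* Applying the assumptions to $\Gamma=\delta_\theta$ shows that $K(ax_1,bx_2)=c(a,b)K(x)$ and that $K$ vanishes on the axes. Since $K\ne0$, the function $c$ is continuous and multiplicative, with $c(a,a)=a^\alpha$. Hence $c(a,b)=a^pb^{\alpha-p}$ for some real $p$. As $K$ is even, off the axes it has the form
$$K(x)=|x_1|^p|x_2|^{\alpha-p}\big(c_0+c_1\operatorname{sign}(x_1x_2)\big).$$
Continuity and vanishing on the axes force $0<p<\alpha$.

If $q=\min\{p,\alpha-p\}<\alpha/2$, then $\omega_K(h)\asymp h^q$ for $h\le1$. Corollary 3.4, with $h=n^{-1/\alpha}$ in (3.2), gives $R_n(K)\asymp n^{-q/\alpha}$.

If $p=\alpha/2$, then $K=c_0K_{\alpha,\alpha/2,0}+c_1K_{\alpha,\alpha/2,1}$, and Theorem 4.3 gives the upper bound. After replacing $X_2$ by $-X_2$ if necessary, we have $c_0+c_1\ne0$. Proposition 4.1 with $\theta_0=n^{-1/\alpha}$ and $\theta_1=\pi/4$ gives the lower bound. $\square$

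The conventional covariation is the case $p=1$. Estimators of the associated regression coefficient go back to Kanter and Steiger [9].

**Corollary 5.3 (Covariation).** *For $1<\alpha<2$, the minimax risk (1.1) of the covariation is of order $n^{-(\alpha-1)/\alpha}$.*

## 6 Conclusion and Future Research

For known $\alpha\in(0,2)$ and spectral measures of mass at most one, we have determined the minimax risk of every symmetric covariation of positive order, up to constants. Fixed orders above $\alpha/2$ can be estimated at the parametric rate. The order $\alpha/2$ loses the factor $\sqrt{\log n/\log\log n}$, and no scale-equivariant kernel covered by Theorem 5.2 loses less.

The lower bounds remain valid when $\alpha$ is unknown, but our estimators use its value, and we have not studied adaptation. We have not determined sharp constants either. Finally, the affine weight of Lemma 2.1 is specific to the plane. We do not know whether two-point bounds remain sharp for all kernels in three or more variables.

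## A Proofs of Statements

### A.1 Proof of Lemma 2.1

A nondegenerate rotation-invariant $\alpha$-stable density on $\mathbb R^d$ is comparable to $\langle x\rangle^{-d-\alpha}$ [1]. Thus $p_\lambda\asymp W_0$, and the standard univariate S$\alpha$S density $q$ satisfies $q(y)\asymp\langle y\rangle^{-1-\alpha}$.

We have $w_\vartheta(z)\lesssim q(z\cdot s_\vartheta)\,q(z\cdot s_\vartheta^\perp)$. Under this product density, $z\cdot s_\theta^\perp$ is S$\alpha$S, and the $\alpha$-th power of its scale lies in $[1,2]$. Therefore
$$\int q\big((x-z)\cdot s_\theta^\perp\big)w_\vartheta(z)\,dz\lesssim q(x\cdot s_\theta^\perp).$$
So the part of $\int w_\theta(x-z)w_\vartheta(z)\,dz$ where $|x-z|\ge|x|/2$ is $\lesssim w_\theta(x)$. By symmetry, the part where $|z|\ge|x|/2$ is $\lesssim w_\vartheta(x)$. Hence $w_\theta*w_\vartheta\lesssim w_\theta+w_\vartheta$, and integration in $\theta,\vartheta$ gives $W*W\lesssim W$.

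Next we show that
$$W_0+W_0*\nu_\Gamma\asymp W_\Gamma.\tag{A.1}$$
Write $x=as_\theta+bs_\theta^\perp$, and consider
$$\int_{|r|>1}|r|^{-1-\alpha}\langle x-rs_\theta\rangle^{-2-\alpha}dr.$$
By symmetry we may assume $a\ge0$. The range $|r|\le|x|/2$ contributes $\lesssim W_0(x)$. The remaining range contributes $\lesssim\langle x\rangle^{-1-\alpha}\langle b\rangle^{-1-\alpha}=w_\theta(x)$. The interval $a+\langle b\rangle<r<a+2\langle b\rangle$ contributes $\gtrsim w_\theta(x)$. Integrating against $\Gamma$ proves (A.1).

By (2.1), $W\lesssim W*W_0$. Thus (A.1) gives
$$W*\nu_{\Gamma'}\lesssim W*W_0*\nu_\Gamma\lesssim W*W\lesssim W.$$
By (2.1) and (2.5), $W*Q_{\Gamma'}\asymp W$. Summing the series (2.4) gives $W*P_{\Gamma'}\lesssim W$. Finally, $p_{\lambda+\Gamma}=p_\lambda*P_\Gamma\lesssim W$, while the first two terms of (2.4) give
$$p_{\lambda+\Gamma}\gtrsim(W_0+W_0*\nu_\Gamma)*Q_\Gamma\gtrsim W.\qquad\square$$

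### A.2 Proof of Lemma 2.3

Take $\theta=0$. In the integral defining $g_0(x)$, the second difference of $\phi$ is $O(r^2\langle x\rangle^{-9})$ for $r\le1$. For $r>1$, use $|\phi(x_1\pm r,x_2)|\lesssim\langle x_1\pm r\rangle^{-3}\langle x_2\rangle^{-6}$. The same bounds hold for $\nabla\phi$. Since $\langle x\rangle\le\langle x_1\rangle\langle x_2\rangle$, we obtain
$$|g_0(x)|+|\nabla g_0(x)|\lesssim\langle x_1\rangle^{-1-\alpha}\langle x_2\rangle^{-6}\le w_0(x).$$
The function $g_\theta$ is a rotation of $g_0$. Hence $|g_\theta|\lesssim w_\theta$ and $|\partial_\theta g_\theta(x)|\lesssim|x|w_\theta(x)$. It remains to integrate in $\theta$, noting that $w_\theta(x)\asymp w_\vartheta(x)$ when $|x||\theta-\vartheta|\le1$. $\square$

### A.3 Proof of Lemma 2.4

Put $\mu=\Gamma-\Gamma'$, $W=W_{\Gamma+\Gamma'}$ and $\|F\|_W^2=\int F^2/W$. Then $\|G_\mu\|_W=D:=D(\Gamma,\Gamma')$. If $\rho$ is a finite nonnegative measure with $W*\rho\le AW$, the pointwise inequality $(|F|*\rho)^2\le((F^2/W)*\rho)\,(W*\rho)$ gives
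$$\big\||F|*\rho\big\|_W^2\le A\,\rho(\mathbb R^2)\,\|F\|_W^2.\tag{A.2}$$

Define $F$ by $\widehat F=-\psi_\mu e^{-\psi_\lambda}$. We claim that $\|F\|_W\lesssim D$. For $a\ge1$, the function $G^{(a)}(x)=a^{2+\alpha}G_\mu(ax)$ has Fourier transform $-\psi_\mu(\xi)\widehat\phi(\xi/a)$. By (2.1), $\|G^{(a)}\|_W\le a^{1+\alpha}D$. For $j\ge1$ let
$$\widehat{k_j}(\xi)=\big(\widehat\phi(2^{-j}\xi)-\widehat\phi(2^{1-j}\xi)\big)e^{-\psi_\lambda(\xi)}.$$
This function is supported in $2^{j-1}\le|\xi|\le2^{j+1}$. Comparing Fourier transforms gives
$$F=G_\mu*p_\lambda+\sum_{j\ge1}G^{(2^{j+1})}*k_j.$$
Since $\psi_\lambda(\xi)=c|\xi|^\alpha$, the derivatives of $\widehat{k_j}$ up to order ten have $L^1$ norm $O(2^{-4j})$. Hence $\int|k_j(y)|\langle y\rangle^6dy\lesssim2^{-4j}$. Now (A.2), (2.1) and Lemma 2.1 give
$$\|F\|_W\lesssim D\Big(1+\sum_{j\ge1}2^{j(1+\alpha)}2^{-4j}\Big)\lesssim D,$$
which is the claim.

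For $0\le u\le1$, let $\Gamma_u=u\Gamma+(1-u)\Gamma'$ and $q_u=p_{\lambda+\Gamma_u}$. Fourier inversion gives $\partial_uq_u=F*P_{\Gamma_u}$. By (A.2) and Lemma 2.1, we have $\|\partial_uq_u\|_W\lesssim D$ and $q_u\gtrsim W_{\Gamma_u}\ge u(1-u)W$. Therefore
$$\|\sqrt{q_1}-\sqrt{q_0}\|_2\le\frac12\int_0^1\Big\|\frac{\partial_uq_u}{\sqrt{q_u}}\Big\|_2du\lesssim D\int_0^1\frac{du}{\sqrt{u(1-u)}}\lesssim D.\qquad\square$$

### A.4 Proof of Lemma 3.3

Fix a smooth $\zeta$ supported in $[1,2]$ with $2c_\alpha\int\zeta(r)r^{-1-\alpha}dr=1$. Let $R=AN$, where $A\ge2$ will be chosen below, and define
$$f_S(rs_\theta)=R^\alpha\zeta(|r|/R)\,S(\theta).$$
Then $\mathcal Lf_S=S$, and (2.3) gives $\|f_S\|_*\lesssim R^{\alpha/2}\|S\|_\infty$.

Put $h=f_S*\phi-f_S$. Bernstein's inequality $\|S'\|_\infty\lesssim N\|S\|_\infty$ [19] gives
$$\|h\|_\infty\lesssim\|\nabla f_S\|_\infty\lesssim NR^{\alpha-1}\|S\|_\infty.$$
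The disc $|x|\le R/2$ is at distance at least $R/2$ from the support of $f_S$. By the rapid decay of $\phi$ and its derivatives, the second derivatives of $h$ on this disc are $O(R^{\alpha-5}\|S\|_\infty)$. Splitting the integral defining $\mathcal Lh$ at $r=R/2$ yields
$$\|Tf_S-S\|_\infty=\|\mathcal Lh\|_\infty\lesssim(R^{-3}+N/R)\|S\|_\infty\lesssim A^{-1}\|S\|_\infty.$$

The linear map $S\mapsto Tf_S$ commutes with rotations, so it preserves the space of polynomials of degree at most $N$. Choose $A$, depending only on $\alpha$, so that this map is within $1/2$ of the identity on that space. It then has an inverse of norm at most $2$. Thus $S=Tf_{\widetilde S}$ for some $\widetilde S$ with $\|\widetilde S\|_\infty\le2\|S\|_\infty$, and $f=f_{\widetilde S}$ has the required properties. $\square$
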